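# Steadiness as a criterion for teaching while following: no-regret play with logarithmically many revisions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a repeated game, a teacher keeps to a way of play and a follower adapts. The two appear to conflict: exponential weights, tuned to have regret $R$ over $T$ rounds, can be made to revise its mixed action on the order of $T/R$ times. We show that this trade-off is not inherent, and we determine how many revisions no-regret learning requires.

Let $K_\eta(T)$ be the least number of intervals into which the first $T$ rounds can be divided so that the mixed action varies by at most $\eta$ on each. For $n$ actions we give one strategy that has the optimal regret $O(\sqrt{T\ln n})$ and satisfies $K_\eta(T)=O(\eta^{-2}\ln n\ln T)$ against every opponent, for all $T\ge2$ and $\eta\le1$ at once. Conversely, in a suitable game and for each fixed $\eta\le1/4$, every no-regret strategy, however slow, can be forced to have $K_\eta(T)=\Omega(\eta^{-2}\ln n\ln T)$ as $T\to\infty$. Logarithmically many revisions also suffice for vanishing swap regret, and for vanishing expected regret against each fixed action when only one's own payoff is observed.

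**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence—*Multiagent systems*

**General Terms:** Algorithms, Theory

**Keywords:** Game Theory, Teaching, Commitment, No-Regret Learning

## 1. INTRODUCTION

An agent that wants others to go along with its play has to keep that play in place long enough for them to learn it. An agent that wants to do well against arbitrary opponents has to be ready to change. Knobbout and Vreeswijk [14] call these behaviours teaching and following, and combine them by running one after the other. They associate teaching with low learning rates and following with high ones, and they find no-regret learners hard to classify. They leave open how to recognise each behaviour in a single strategy, and how to combine the two other than in sequence.

We take up the commitment side of this question: *how often must a follower change its mind?* We count the revisions of size $\eta$ in an agent's mixed action. With $n$ actions and $\eta\le1/4$, the worst-case answer for large $T$ is

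$$\Theta\!\left(\frac{\ln n\,\ln T}{\eta^{2}}\right),$$

and it does not depend on how fast the agent is required to learn. The lower bound holds for all strategies with vanishing average regret (Theorem 1). The upper bound is attained together with the optimal regret rate (Theorem 2). Theorem 3 gives $O(n^4\eta^{-2}\ln T)$ revisions together with swap regret $O(n^2\sqrt T\ln T)$. None of our strategies uses the opponents' payoffs.

Strategies that revise this rarely can be tracked by very slow learners. They also exclude correlation in the limit: if all players of a finite game use them and the empirical distribution of play converges, then the limit is almost surely a Nash equilibrium.

## 2. PREVIOUS WORK

In [14], the authors observe that any fixed mixed strategy can be regarded as a teacher, because it gives the opponent a stationary problem. Our criterion relaxes this observation. In [6], the authors introduce the WoLF principle, under which a winning agent lowers its learning rate. Our algorithm does something similar, and the main work is to ensure that an agent that has changed its mind often is in fact winning.

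The optimal regret rate $\sqrt{T\ln n}$ is attained by exponential weights [9]. With two actions and a fixed learning rate $1/\beta$, where $1\le\beta\le T$, its worst-case regret is at least of order $\beta$. An opponent who rewards the two actions in alternating blocks of $\lceil\beta\rceil$ rounds forces order $T/\beta$ large swings.

The closest line of work limits the number of switches between actions. In [11, 13], both the expected regret and the expected number of switches are $O(\sqrt{T\ln n})$ against oblivious opponents. In [1], the authors show that a smaller budget of $S$ switches costs regret of order $\min\{T\ln n/S,\,T\}$ up to logarithmic factors, and that adaptive opponents defeat limited switching altogether. Thus exact switches do trade off against regret. We count only changes larger than $\eta$ in the mixed action. The best previous bound we know on these at the optimal regret rate is the path-length bound $O(\sqrt{T\ln n}/\eta)$.

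Stability of the iterates has also been studied when all players use prescribed algorithms, with positive results in [3, 8] and negative ones in [16]. Our bounds hold on every play against every opponent. In [7], the authors show that every correlated equilibrium of a two-player game is the limit of play for some pair of no-swap-regret algorithms. In [18], the authors relate a particular class of no-regret dynamics to fictitious play and so restrict its limits.

We borrow several ideas. A trader can profit from the oscillations of a price path. This underlies Doob's upcrossing inequality, and in [19] it is applied at all dyadic scales to obtain a probability-free form of Lépingle's variation theorem [15]. Profits from trends on all intervals are also studied in [17]. Here the path in question is the learner's own play, and the profit pays for a lower learning rate. We further use the loss estimates of [5] and the invariant-distribution method for internal regret [12]. A logarithmic potential is combined with the Markov chain tree theorem in [2], and we do the same.

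## 3. BASIC CONCEPTS

We consider an infinitely repeated finite game with payoffs in $[0,1]$. A strategy maps the history of actions to a mixed action, and the players randomise independently given the history. Our agent has $n\ge2$ actions and plays the mixed action $y_t$ in round $t$. The vector $g_t\in[0,1]^n$ lists what each of its actions earns against the others' actions in that round. Unless stated otherwise, $\|\cdot\|$ is the $\ell_1$ norm. The letter $C$ denotes absolute constants that may differ from line to line.

*Definition 1.* The *regret* and the *swap regret* are

$$\mathrm{Reg}(T)=\max_j\sum_{t\le T}\big(g_{t,j}-\langle y_t,g_t\rangle\big),\qquad \mathrm{Swap}(T)=\sum_i\max_j\sum_{t\le T}y_{t,i}(g_{t,j}-g_{t,i}).$$

A strategy is a *follower* if $\limsup_T\mathrm{Reg}(T)/T\le0$ almost surely against all opponents.

This is Hannan consistency. By the strong law for bounded martingale differences, replacing $y_t$ by the realised action changes either quantity by $o(T)$ almost surely.

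### 3.1 A criterion for teaching while following

*Definition 2.* Let $K_\eta(T)$ be the least number of intervals in a partition of $\{1,\dots,T\}$ such that $\|y_s-y_t\|\le\eta$ whenever $s$ and $t$ lie in the same interval. A strategy is *steady*, with constant $\kappa$, if on every play

$$K_\eta(T)\le\kappa\,\eta^{-2}\ln(2T)\qquad\text{for all }T\ge1\text{ and }\eta\in(0,1].$$

A stationary teacher has $K_\eta(T)=1$. The next two propositions show that steady strategies keep two of its properties. The first is that slow learners can follow them.

**PROPOSITION 1.** *Let a strategy be steady with constant $\kappa$, and let $\hat y_t$ be the empirical distribution of its actions in rounds $t-d,\dots,t-1$. Against all opponents and for all $1\le d<T$,*

$$\frac1T\,\mathbb E\sum_{t=d+1}^T\|\hat y_t-y_t\|\le\sqrt{\frac nd}+4\sqrt{\frac{\kappa d\ln(2T)}{T}}.$$

PROOF. By orthogonality of martingale differences and Cauchy–Schwarz, the expected distance from $\hat y_t$ to the mean of $y_{t-d},\dots,y_{t-1}$ is at most $\sqrt{n/d}$. That mean is within $\omega_t=\max_{t-d\le s\le t}\|y_s-y_t\|\le2$ of $y_t$.

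If $\omega_t>\eta$, then $[t-d,t]$ meets two intervals of an optimal partition. For $\eta\le2$ this happens for at most $dK_\eta(T)\le4\kappa d\ln(2T)/\eta^2$ values of $t$. Hence

$$\sum_t\omega_t\le\int_0^\infty\min\{T,\,4\kappa d\ln(2T)/\eta^2\}\,d\eta=4\sqrt{\kappa dT\ln(2T)}.\qquad\square$$

An opponent who best responds to $\hat y_t$ loses at most $\|\hat y_t-y_t\|$ relative to a best response to $y_t$. Its expected average loss therefore vanishes for any window with $1\ll d\ll T/\ln T$.

The second property is that nobody can be correlated with a steady player in the limit.

**PROPOSITION 2.** *In a finite game with any number of players, the following hold almost surely on the event that the empirical distribution of action profiles converges to some $\mu$.*

1. *If a player is steady and $\bar y$ is its marginal under $\mu$, then $\frac1{\ln T}\sum_{t\le T}\|y_t-\bar y\|/t\to0$.*
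2. *Under $\mu$, the action of a steady player is independent of the action profile of the others.*
3. *If all players are followers and at most one is not steady, then $\mu$ is the product distribution of a Nash equilibrium.*

PROOF. (1) Put $Y_t=\sum_{s\le t}y_s$. By the strong law, $Y_t/t\to\bar y$. Fix $\eta,\epsilon\in(0,1]$ and choose $t_0$ such that $\|Y_t-t\bar y\|\le\epsilon\eta t/4$ for $t\ge t_0$. Restrict an optimal partition for $K_\eta(T)$ to the rounds after $t_0$, and consider an interval $[s,u]$ of length $\lambda$.

If $\lambda\ge\epsilon s$, then $u\le2\lambda/\epsilon$, so $\|Y_u-Y_{s-1}-\lambda\bar y\|\le\eta\lambda$. Every $y_t$ in the interval is then within $2\eta$ of $\bar y$. If $\lambda<\epsilon s$, then the sum of $1/t$ over the interval is below $\epsilon$. Therefore

$$\sum_{t_0<t\le T}\frac{\|y_t-\bar y\|}{t}\le2\eta(1+\ln T)+2\epsilon\kappa\eta^{-2}\ln(2T).$$

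Divide by $\ln T$ and let $T\to\infty$, then $\epsilon\to0$, then $\eta\to0$.

(2) Fix an action $i$ of the player and a profile $b$ of the others, and let $I_t$ indicate that $b$ is played in round $t$. By the strong law, the averages of $y_{t,i}I_t$ converge to $\mu(i,b)$. The averages of $I_t$ converge to the marginal probability $\mu(b)$. By summation by parts, the averages with weights $1/t$ have the same limits. Part 1 now gives $\mu(i,b)=\bar y_i\,\mu(b)$.

(3) By part 2, $\mu$ is a product distribution. Since all players are followers, none gains by deviating from $\mu$ to a fixed action. □

### 3.2 How steady can a follower be?

We now show that Definition 2 is the strongest requirement of its kind that a follower could meet in all games.

**THEOREM 1.** *For every $n\ge2$ there is a two-player game, with $n$ actions for our agent, that has the following property. For every $\eta\in(0,1/4]$ and every follower, some opponent strategy ensures that almost surely*

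$$\liminf_{T\to\infty}\frac{K_\eta(T)}{\ln T}\ge\frac{\lfloor\log_2n\rfloor}{400\,\eta^2}.$$

PROOF. Put $r=\lfloor\log_2n\rfloor$, $m=\lfloor1/\eta\rfloor\ge4$ and $\epsilon=1/m\ge\eta$. Give each action $i$ a label $\lambda(i)\in\{-1,1\}^r$, using every label at least once. The opponent chooses a coordinate $c\le r$ and a sign $s\in\{-1,1\}$, and action $i$ then earns $(1+s\lambda_c(i))/2$. Since $y_t$ is determined by the history, the opponent's choice in round $t$ may depend on it.

*A test.* A test has a fixed coordinate $c$ and an amplitude $M$, which is a multiple of $m$. Put $e_t=\sum_iy_{t,i}\lambda_c(i)$, so that $|e_t-e_{t'}|\le\|y_t-y_{t'}\|$. Let $S=\sum s_t$ and $\Gamma=\sum s_te_t$, summed over the rounds of the test so far. Twice the regret relative to action $i$ during the test is $\lambda_c(i)S-\Gamma$.

The test consists of runs. A run that begins in round $t_0$ with $S=S_0$ uses the sign $s=1$ throughout if $e_{t_0}\le S_0/M$, and $s=-1$ otherwise. After each round $t$, the first applicable rule below is used.

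- If $|S|=M$, the run and the test end.
- If the run has lasted $4\epsilon M$ rounds, it ends and is called *full*.
- If $|e_{t+1}-e_{t_0}|>\epsilon$, it ends and is called *broken*.

The test also ends after $m^2$ runs, so it lasts at most $4mM$ rounds.

Let $Q=S^2/(2M)-\Gamma$. Throughout a run we have $se_t\le sS_0/M+\epsilon$. A run of length $u$ therefore changes $Q$ by at least $u^2/(2M)-\epsilon u$. This is always at least $-\epsilon^2M/2$, and it equals $4\epsilon^2M$ for a full run. At the end of the test, $Q\ge-M/2$ and hence $\Gamma\le M$. Thus

$$\lambda_c(i)S-\Gamma\ge-2M\quad\text{for all }i.\tag{1}$$

Let $J$ be the number of broken runs. If the test ends with $|S|=M$, then

$$|S|-\Gamma=M/2+Q\ge M/2-(J+1)\epsilon^2M/2.$$

Otherwise there are $m^2-J$ full runs, and $|S|-\Gamma\ge Q\ge4M-\frac92\epsilon^2MJ$. In both cases

$$|S|-\Gamma\ge M/4-5\epsilon^2MJ.\tag{2}$$

*The opponent.* In stage $k=1,2,\dots$, the opponent tests each of the $r$ coordinates once, with amplitude $M_k=17^km$. The stage ends at a time $T_k\le5rmM_k$. Let $J_k$ be its number of broken runs.

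Consider an action whose label agrees with the signs of $S$ in the $r$ tests of stage $k$. Apply (2) to these tests and (1) to the earlier ones. Since $\sum_{j<k}M_j\le M_k/16$, we obtain

$$2\,\mathrm{Reg}(T_k)\ge rM_k/8-5\epsilon^2M_kJ_k.$$

For a follower, the left side is almost surely at most $rM_k/16$ for all large $k$. Then $J_k\ge rm^2/80$.

A broken run $[t_0,t]$ forces every partition in Definition 2 to have a cut directly after one of the rounds $t_0,\dots,t$. Runs are disjoint, and at least $\log_{17}T-O(1)$ stages end before round $T$. So the lower limit in the theorem is at least $rm^2/(80\ln17)$. Finally, $m\ge4/(5\eta)$. □

## 4. IMPLEMENTATION

Our strategy has two components. The following component is exponential weights with learning rate $1/\beta$. The teaching component adds a correction that exaggerates its recent movement, so that each swing of size $\eta$ earns a surplus of order $\eta^2\beta$. After about $\eta^{-2}\ln n$ swings, the surplus covers the regret incurred by doubling $\beta$. Only logarithmically many doublings fit into $T$ rounds.

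### 4.1 Teaching component

We describe the correction abstractly, because we will use it twice. Let $X$ be a subset of a finite-dimensional normed space, whose norm is written $\|\cdot\|$ in this subsection. Suppose that a real function $D$ and a vector function $W$ on $X\times X$ satisfy

$$\begin{aligned}&D(A,A)=0,&&D(A,x)\ge\|x-A\|^2/8,\\&W(A,A)=0,&&\|W(A,x)-W(A,x')\|\le3\|x-x'\|.\end{aligned}\tag{3}$$

*Definition 3.* The *anchor procedure* keeps a current point $x_t\in X$. For each level $\ell=1,2,\dots$ it also keeps an anchor $A_{t,\ell}\in X$ and a weight $a_{t,\ell}$. Initially $A_{1,\ell}=x_1$ and $a_{1,\ell}=2^{-\ell}$. In round $t$ it outputs

$$w_t=\sum_\ell a_{t,\ell}W(A_{t,\ell},x_t)$$

and then receives a point $x'_t\in X$. Level $\ell$ *fires* if $D(A_{t,\ell},x'_t)\ge4^{-\ell}$. Put $\gamma_{t,\ell}=4^{-\ell}$ if it fires and $\gamma_{t,\ell}=0$ otherwise, and set

$$h_t=\sum_\ell a_{t,\ell}\gamma_{t,\ell},\qquad a_{t+1,\ell}=a_{t,\ell}\,\frac{1+\gamma_{t,\ell}}{1+h_t}.$$

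Normally $x_{t+1}=x'_t$, and only the anchors of the levels that fired move to $x_{t+1}$. The caller may instead order a *restart* at a point of its choice. Then $x_{t+1}$ and all anchors are set to that point, and the updated weights are kept.

The weights always sum to one. At all times $D(A_{t,\ell},x_t)<4^{-\ell}$, so (3) gives

$$\|x_t-A_{t,\ell}\|\le3\cdot2^{-\ell},\qquad\|W(A_{t,\ell},x_t)\|\le9\cdot2^{-\ell}.\tag{4}$$

The number $h_t$ measures the surplus. The weight update lets this single quantity control the movement at every scale.

**PROPOSITION 3.** *Assume (3).*

1. *If round $s$ is the first round or directly follows a restart, then for all $u\ge s$,*
$$\sum_{t=s}^u\sum_\ell a_{t,\ell}\big[D(A_{t,\ell},x'_t)-D(A_{t,\ell},x_t)\big]\ge\sum_{t=s}^uh_t.$$
2. *Let $H_T=\sum_{t\le T}h_t$, and suppose that $R$ restarts occur before round $T$. For every $\eta\in(0,1]$, the first $T$ rounds can be divided into at most $R+C\eta^{-2}(H_T+\ln(2T))$ intervals, on each of which both $(x_t)$ and $(w_t)$ have diameter at most $\eta$.*

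PROOF. (1) Put $P_t=\sum_\ell a_{t,\ell}D(A_{t,\ell},x_t)\ge0$. A level that fires has $D(A_{t,\ell},x'_t)\ge\gamma_{t,\ell}$ and contributes nothing to $P_{t+1}$. A level that does not fire has $a_{t+1,\ell}\le a_{t,\ell}$. Hence

$$\sum_\ell a_{t,\ell}D(A_{t,\ell},x'_t)\ge h_t+P_{t+1}.$$

This also holds at a restart, where $P_{t+1}=0$. Subtract $P_t$, sum over $t$, and use $P_s=0$.

(2) If $\eta^{-2}\ge T$, use single rounds as intervals. Otherwise let $m$ be least such that $\delta=2^{-m}\le\eta/27$. Then $\delta\ge\eta/54$ and $m\le C\ln(2T)$. If level $\ell$ fires $N_\ell$ times in the first $T$ rounds, then

$$1\ge a_{T+1,\ell}\ge2^{-\ell}(1+4^{-\ell})^{N_\ell}e^{-H_T},$$

so $N_\ell\le2\cdot4^\ell(H_T+\ell)$.

Cut after every round in which a restart is ordered, a level $\ell\le m$ fires, or $\lfloor H_t/\delta\rfloor$ increases. This makes at most $R+3\cdot4^m(H_T+m)+H_T/\delta$ cuts, which is within the stated bound.

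Let $s<t$ lie in one interval. The anchors of the levels $\ell\le m$ are the same in both rounds, so $\|x_s-x_t\|\le6\delta$ by (4). Each update satisfies $\sum_\ell|a_{j+1,\ell}-a_{j,\ell}|\le2h_j$, so $\sum_\ell|a_{s,\ell}-a_{t,\ell}|\le2\delta$. Moreover,

$$\|W(A_{s,\ell},x_s)-W(A_{t,\ell},x_t)\|\le18\delta$$

for every $\ell$, by (3) when $\ell\le m$ and by (4) when $\ell>m$. Therefore $\|w_s-w_t\|\le2\delta\cdot\frac92+18\delta\le\eta$. □

### 4.2 Following component

Let $X$ be the set of strictly positive probability vectors, with the $\ell_1$ norm. For $z\in\mathbb R^n$ put $\Phi(z)=\ln\sum_ie^{z_i}$ and $p(z)_i=e^{z_i-\Phi(z)}$.

We need a correction that keeps the mixed action inside the simplex, with constants that do not depend on $n$. A multiple of the triangular discrimination provides one. Define

$$D(A,p)=\frac14\sum_i\frac{(p_i-A_i)^2}{p_i+A_i}=\frac12-\sum_i\frac{p_iA_i}{p_i+A_i},$$

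$$f_i=\frac{p_iA_i^2}{(p_i+A_i)^2},\qquad W(A,p)=\Big(\sum_jf_j\Big)p-f.$$

**PROPOSITION 4.** *These functions satisfy (3). Also, $|W(A,p)_i|\le p_i$, the coordinates of $W$ sum to zero, and $D$ is 1-Lipschitz in $p$. If $v\in[0,\infty)^n$, $p=p(z)$ and $p'=p(z-v)$, then, with $v^2$ taken coordinatewise,*

$$\begin{aligned}\Phi(z-v)-\Phi(z)&\le-\langle p,v\rangle+\tfrac12\langle p,v^2\rangle,\\D(A,p')-D(A,p)&\le-\langle W(A,p),v\rangle+\langle p,v^2\rangle,\\\|p'-p\|&\le2\langle p,v\rangle.\end{aligned}\tag{5}$$

PROOF. Cauchy–Schwarz gives $\|p-A\|^2\le8D(A,p)$. At $p=A$ we have $f=A/4$, so $W(A,A)=0$.

In the second expression for $D$, the partial derivative in $p_i$ is $-f_i/p_i\in(-1,0)$. So $D$ is 1-Lipschitz. Both $f_i/p_i$ and $\sum_jf_j$ lie in $(0,1)$, so $|W_i|\le p_i$. Clearly $\sum_iW_i=0$. The derivative of $f_i$ in $p_i$ is

$$f'_i=\frac{A_i^2(A_i-p_i)}{(p_i+A_i)^3}\in[-1,1].$$

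Hence $f$ is 1-Lipschitz in $p$ and $W$ is 3-Lipschitz.

For (5), let $\pi=p(z-sv)$ with $s\in[0,1]$. Put $\tilde v_i=v_i-\langle\pi,v\rangle$ and $V=\sum_i\pi_i\tilde v_i^2$. Then $d\pi_i/ds=-\pi_i\tilde v_i$. The derivatives of $\langle\pi,v\rangle$ and $\langle\pi,v^2\rangle$ are $-V$ and $-\mathrm{Cov}_\pi(v,v^2)$. Both are nonpositive, the latter because $v\ge0$. Thus $V\le\langle p,v^2\rangle$ and $\|d\pi/ds\|\le2\langle p,v\rangle$, which proves the third inequality.

The function $s\mapsto\Phi(z-sv)$ has first derivative $-\langle\pi,v\rangle$ and second derivative $V$. The function $s\mapsto D(A,\pi)$ has first derivative $\sum_if_i\tilde v_i=-\langle W(A,\pi),v\rangle$, with $f$ evaluated at $\pi$. Its second derivative is

$$-\sum_if'_i\pi_i\tilde v_i^2+V\sum_if_i\le2V.$$

Taylor's theorem gives the first two inequalities. □

### 4.3 Algorithm

We treat two kinds of feedback together. When $g_t$ is observed, put $\nu=1$ and $c_{t,i}=1-g_{t,i}$. When the agent observes only the payoff of its realised action $i_t$, put $\nu=2n$ and $c_{t,i}=(1-g_{t,i})\mathbf 1[i_t=i]/y_{t,i}$.

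**Algorithm 1** Steady follower

```
1: L ← ⌈ln n⌉; start the anchor procedure at the uniform distribution
2: for phases k = 0, 1, 2, ... do
3:     β ← 2^k √ν;  z ← 0;  H ← 0
4:     repeat (once per round t)
5:         p_t ← p(z);  play y_t = p_t + w_t / 2
6:         z ← z − c_t / β
7:         give x'_t = p(z) to the anchor procedure;  H ← H + h_t
8:     until H ≥ 16L or the phase has lasted 4^k L rounds
9:     restart the anchor procedure at the uniform distribution
```

Here $x_t=p_t$. By Proposition 4, $y_t$ is a probability vector and $y_t\ge p_t/2$.

**THEOREM 2.** *Under either kind of feedback, Algorithm 1 satisfies*

$$K_\eta(T)\le C\,\eta^{-2}\ln n\,\ln(2T)$$

*on every play, for all $T\ge1$ and $\eta\in(0,1]$. If $g_t$ is observed, then on every play and for all $T$,*

$$\mathrm{Reg}(T)\le8\sqrt{T\lceil\ln n\rceil}.$$

*If only the realised payoff is observed, then against all opponents and for each action $j$,*

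$$\mathbb E\sum_{t\le T}\big(g_{t,j}-\langle y_t,g_t\rangle\big)\le8\sqrt{2nT\lceil\ln n\rceil}.$$

PROOF. Consider only the rounds up to $T$. Let $\tau_k$ be the number of these rounds in phase $k$, let $H^{(k)}$ be the sum of their $h_t$, and put $\beta_k=2^k\sqrt\nu$.

*Steadiness.* Under either kind of feedback, $\langle p_t,c_t\rangle\le2$. By (5), $\|x'_t-x_t\|\le4/\beta_k$ in phase $k$. Since $D$ is 1-Lipschitz, Proposition 3(1) gives $H^{(k)}\le4\tau_k/\beta_k$.

It follows that a completed phase $k$ has at least $2^k$ rounds, whichever condition ended it. So at most $1+\log_2T$ phases have begun by round $T$. As $h_t\le1/4$, each has $H^{(k)}\le16L+1/4$. Proposition 3(2), applied with $2\eta/3$, gives the bound on $K_\eta(T)$.

*Regret within a phase.* Apply (5) with $v=c_t/\beta_k$. Add the first inequality to one half of the average of the second, taken over the anchors with weights $a_{t,\ell}$. This gives

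$$\Phi(z-v)-\Phi(z)+\frac12\sum_\ell a_{t,\ell}\big[D(A_{t,\ell},x'_t)-D(A_{t,\ell},x_t)\big]\le-\frac{\langle y_t,c_t\rangle}{\beta_k}+\frac{\langle p_t,c_t^2\rangle}{\beta_k^2}.$$

Sum over the phase. The initial value of $\Phi$ is $\ln n\le L$, and its final value is at least $-\sum_tc_{t,j}/\beta_k$. By Proposition 3(1),

$$\sum_{t\text{ in phase }k}\big(\langle y_t,c_t\rangle-c_{t,j}\big)\le\beta_k\Big(L-\frac{H^{(k)}}2\Big)+\frac1{\beta_k}\sum_{t\text{ in phase }k}\langle p_t,c_t^2\rangle.$$

Write $\beta(t)$ for the value of $\beta$ in round $t$. Since $\nu\tau_k/\beta_k\le\beta_kL$, summing over the phases gives

$$\sum_{t\le T}\big(\langle y_t,c_t\rangle-c_{t,j}\big)\le B+\sum_{t\le T}\frac{\langle p_t,c_t^2\rangle-\nu}{\beta(t)},\qquad B=\sum_k\beta_k\Big(2L-\frac{H^{(k)}}2\Big).\tag{6}$$

*Bounding $B$.* If $T\le L$, both regret bounds are trivial. Otherwise round $T$ lies in phase $k+1$ for some $k\ge0$. The phases before $k$ contribute at most $2L\beta_k$ to $B$, and phase $k+1$ contributes at most $4L\beta_k$. There are two cases.

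1. If $H^{(k)}\ge16L$, then phase $k$ contributes at most $-6L\beta_k$. So $B\le0$.
2. Otherwise $4^kL=\tau_k\le T$. So $B\le8L\beta_k\le8\sqrt{\nu TL}$.

If $g_t$ is observed, the left side of (6) is the regret relative to $j$, and $\langle p_t,c_t^2\rangle\le1=\nu$. This proves the first regret bound.

If only the payoff is observed, condition on the history and on the others' actions in round $t$. Then $\beta(t)$ and $y_t$ are fixed, $c_{t,i}$ has mean $1-g_{t,i}$, and $\langle p_t,c_t^2\rangle$ has mean at most $\sum_ip_{t,i}/y_{t,i}\le2n=\nu$. Taking expectations in (6) proves the second bound. □

### 4.4 Swap regret

A follower with vanishing swap regret cannot be exploited beyond the opponent's Stackelberg value [10]. Algorithm 1 does not directly give this guarantee. Its surplus lowers the regret relative to all actions at once, whereas the regret for replacing an action that is never played cannot be made negative. We therefore keep a separate account for each possible replacement.

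We use the Markov chain tree theorem [4] in the following form. Given positive rates $q_{ij}$ for $i\ne j$, there is a unique probability vector $y$ with $\sum_{i\ne j}y_iq_{ij}=y_j\sum_{i\ne j}q_{ji}$ for all $j$. Its coordinate $y_i$ is proportional to the sum of $\prod_{e\in\mathcal T}q_e$ over all spanning trees $\mathcal T$ whose edges are directed towards $i$.

**THEOREM 3.** *If $g_t$ is observed, there is a strategy that satisfies*

$$\mathrm{Swap}(T)\le Cn^2\sqrt T\ln(2T),\qquad K_\eta(T)\le Cn^4\eta^{-2}\ln(2T)$$

*on every play, for all $T\ge1$ and $\eta\in(0,1]$.*

PROOF. *The strategy.* Index coordinates by the ordered pairs $e=(i,j)$ with $i\ne j$. Run the anchor procedure without restarts in Euclidean $\mathbb R^{n(n-1)}$, with $x_1=0$ and

$$D(A,x)=\tfrac12\|x-A\|_2^2,\qquad W(A,x)=x-A.$$

These satisfy (3). Since $D(A_{t,\ell},x_t)<1/4$, we have $|w_{t,e}|\le3/4$.

Each pair has a balance, initially $b_{1,e}=2$. In round $t$, play the invariant distribution $y_t$ of the rates $q_{t,e}=(1+w_{t,e})/b_{t,e}$. Then set

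$$r_{t,(i,j)}=y_{t,i}(g_{t,j}-g_{t,i}),\qquad\xi_{t,e}=r_{t,e}/b_{t,e},\qquad x'_t=x_t+\xi_t,$$

$$b_{t+1,e}=\max\{b_{t,e}-r_{t,e},\ 2\sqrt{t+1}\}.$$

By induction, $2\sqrt t\le b_{t,e}\le t+1$. Thus $|\xi_{t,e}|\le1/2$. Since $\|r_t\|_2^2\le n$, we also have

$$Q:=\sum_{t\le T}\|\xi_t\|_2^2\le n(1+\ln T)/4.$$

*The potential.* Invariance of $y_t$ gives $\sum_eq_{t,e}r_{t,e}=0$, that is, $-\sum_e\xi_{t,e}=\langle w_t,\xi_t\rangle$. Also,

$$D(A,x+\xi)-D(A,x)=\langle x-A,\xi\rangle+\tfrac12\|\xi\|_2^2.$$

Proposition 3(1) therefore gives $-\sum_{t\le T}\sum_e\xi_{t,e}\ge H_T-Q/2$. Now write

$$\ln b_{t+1,e}-\ln b_{t,e}=-\xi_{t,e}+\rho_{t,e}+u_{t,e},\tag{7}$$

where

$$\rho_{t,e}=\ln(1-\xi_{t,e})+\xi_{t,e}\in[-\xi_{t,e}^2,0],\qquad u_{t,e}=\ln\frac{b_{t+1,e}}{b_{t,e}-r_{t,e}}\ge0.$$

Let $U=\sum_{t\le T}\sum_eu_{t,e}$. Summing (7) and using $b_{T+1,e}\le T+2$, we obtain

$$H_T+U\le n^2\ln(T+1)+\tfrac32Q\le Cn^2\ln(2T).\tag{8}$$

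*Swap regret.* The difference $b_{t+1,e}-(b_{t,e}-r_{t,e})$ is at most $b_{t+1,e}u_{t,e}$, and it is nonzero only when $b_{t+1,e}=2\sqrt{t+1}$. Since $b_{T+1,e}\ge b_{1,e}$, it follows that

$$\sum_{t\le T}r_{t,e}\le2\sqrt{T+1}\sum_{t\le T}u_{t,e}.$$

The right side is nonnegative, so $\mathrm{Swap}(T)\le2\sqrt{T+1}\,U$. Now apply (8).

*Steadiness.* By (7), $\ln b_{t,e}=\ln2-x_{t,e}+\zeta_{t,e}$, where $\zeta_t=\sum_{s<t}(\rho_s+u_s)$. Up to round $T$, the sequence $(\zeta_t)$ has total $\ell_1$ variation at most $Q+U$.

Put $\delta=\eta/(6n)$ and take the partition of Proposition 3(2) for $\delta$. Add a cut whenever the accumulated variation of $(\zeta_t)$ reaches a new multiple of $\delta$. By (8), there are at most $Cn^4\eta^{-2}\ln(2T)$ intervals. On each, every coordinate of $x_t$, $w_t$ and $\zeta_t$ varies by at most $\delta$. Since $\ln(1+w)$ is 4-Lipschitz for $w\ge-3/4$, every $\ln q_{t,e}$ varies by at most $6\delta$.

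By the tree theorem, $y_t$ is the distribution of the root of a random directed tree, drawn by exponential weights with scores $\sum_{e\in\mathcal T}\ln q_{t,e}$. On each interval, every score varies by at most $6(n-1)\delta\le\eta$. The map $z\mapsto p(z)$ is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, because its derivative in a direction $v$ has norm

$$\sum_ip_i|v_i-\langle p,v\rangle|\le\sqrt{\mathrm{Var}_p(v)}\le\|v\|_\infty.$$

Passing from trees to roots does not increase $\ell_1$ distance. So $(y_t)$ has diameter at most $\eta$ on each interval. □

Since $\mathrm{Reg}(T)\le\mathrm{Swap}(T)$, Theorem 1 shows that the dependence of $K_\eta(T)$ on $\eta$ and $T$ is optimal here too.

Proposition 2 gives two consequences. If all players use this strategy, the empirical distribution almost surely approaches the set of correlated equilibria, but the only points to which it can converge are Nash equilibria. If the game has a unique correlated equilibrium, then the mixed action of a player who uses this strategy converges to its equilibrium strategy in the sense of Proposition 2(1). This holds against any opponents whose average swap regret vanishes, at any rate.

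## 5. GENERAL DISCUSSION

Steadiness formalises the commitment involved in teaching. It does not say what is taught. In particular, a steady follower need not obtain the teacher value of [14] or its preferred equilibrium. Likewise, Proposition 2 identifies the possible limits of play and does not assert that a limit exists.

Our algorithms save their past gains, and an agent that has small regret on every interval cannot match them. Take $m$ as in Theorem 1, and suppose that regret is at most $R\ge m$ on every interval of the first $T$ rounds. Let the opponent repeat one test with an amplitude $M\in[16R,17R]$. By (2), every completed test has at least $m^2/40$ broken runs, so

$$K_\eta(T)\ge\frac{m^2}{40}\Big\lfloor\frac{T-1}{68mR}\Big\rfloor.$$

The familiar trade-off of order $T/R$ is therefore unavoidable for agents that must follow on every interval. It disappears when regret is measured from the start of the game.

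## 6. FUTURE RESEARCH

For swap regret, we do not know the right dependence of $K_\eta(T)$ on $n$, or whether the factor $\ln T$ in the regret bound can be removed. When only the realised payoff is observed, our regret bound holds in expectation, and a high-probability version would be useful.

The anchor procedure works in any finite-dimensional normed space. This suggests asking how the optimal number of revisions depends on the geometry of a general convex action set. Finally, it remains open which payoffs a steady follower can secure when it does know the payoffs of its opponents.
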